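# A Sharp Interaction Threshold for the Multi-valued Compact Genetic Algorithm on Quadratic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Krejca and Witt (2026) showed that the $r$-valued compact genetic algorithm ($r$-cGA) optimizes the separable function G-OneMax in $nr\,\mathrm{polylog}(n)$ iterations for moderate $r$, by moving its probability mass into shrinking intervals of values. We determine how much interaction between the variables this mechanism tolerates. We consider the $r$-cGA without frequency borders, with $3\le r=\mathrm{poly}(n)$, on concave quadratic functions whose unconstrained maximum lies in the search space. The diagonal entries of the matrix are of the same order, and in each row the off-diagonal entries have total absolute value at most $\rho$ times the diagonal entry.

For constant $\rho<1/2$, a suitable population size finds the optimum of every such function in $nr\,\mathrm{polylog}(n)$ iterations with high probability. This is optimal up to polylogarithmic factors once $r$ exceeds a power of $\log n$. For constant $\rho\in(1/2,1)$, reaching distance $\varepsilon r$ from the optimum takes $\exp(\Theta(\varepsilon^{-(2\rho-1)/(1-\rho)}))$ iterations in the worst case, even with the best population size. This holds for $1/\varepsilon$ between a power of $\log n$ and a small power of $\min\{n,r\}$, and every regular graph with an edge yields a hard instance.

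## 1 Introduction

Estimation-of-distribution algorithms (EDAs) for the search space $\{0,\dots,r-1\}^n$ learn a distribution over $r$ values for each variable. Their runtime analysis aims to explain how these distributions evolve, and which of their properties have no binary counterpart.

Ben Jedidia, Doerr, and Krejca [BDK24] set up a framework for such EDAs and analyzed an $r$-valued LeadingOnes function. Hamano et al. [HUS+24] and Adak and Witt [AW24, AW25a] studied the $r$-cGA on generalizations of OneMax and LeadingOnes, which only ask whether a variable has its optimal value. The function G-OneMax, $x\mapsto\sum_i x_i$, distinguishes all values. For it, Adak and Witt [AW25b] obtained the bound $O(nr^3\log^2(n)\log(r))$. Krejca and Witt [KW26] improved this to $O(nr\log^3(n)\log^3(r))$ for $r=O(n^{1/6-\varepsilon})$.

The proof of [KW26] shows that the mass at each position retreats into geometrically shrinking intervals. Values outside these intervals are lost for good. On G-OneMax, this is harmless, since the best value of a variable does not depend on the other variables. When variables interact, the best value moves while the interval shrinks. To our knowledge, no runtime analysis of a multi-valued EDA covers this situation.

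**Our contribution.** We analyze it for diagonally dominant quadratic functions and find a sharp threshold. As an example, take a graph on $n$ vertices with edge set $E$ in which all vertices have the same degree $\deg\ge1$. For a constant $\lambda\ge0$, let

$$f(x)=-\sum_{i=1}^n(r-1-x_i)^2-\frac{\lambda}{\deg}\sum_{\{i,k\}\in E}(x_i-x_k)^2. \tag{1}$$

Both terms are maximized by the optimum of G-OneMax. For $3\le r=\mathrm{poly}(n)$, our results give the following with probability $1-o(1)$.

- If $\lambda<1$, the $r$-cGA with a suitable population size finds the optimum in $nr\,\mathrm{polylog}(n)$ iterations (Theorem 1).
- If $\lambda>1$, it needs $\exp(\Omega(\varepsilon^{-(\lambda-1)}))$ iterations, for *every* population size, to get within $\varepsilon r$ of the optimum in even half of the positions. A suitable population size matches this bound (Theorem 3). Here $\ln^C n\le1/\varepsilon\le\min\{n,r\}^c$ for certain constants $c,C>0$.

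This obstacle is specific to large alphabets, and it is not caused by local optima. For every constant $\lambda$, local search gets within constant distance of the optimum in expected polynomial time.

The proofs rest on two new ingredients.

(1) On a quadratic function, the fitness difference of two samples is a sum with independent random signs once we condition on the unordered pairs of sampled values. This gives the drift of every frequency up to a small error, although the function is not separable (Lemma 2).

(2) A tracking theorem shows that each row of the frequency matrix follows a discrete normal distribution with known width and center (Theorem 4). It covers population sizes from polynomial to stretched exponential, and we use it for both the upper and the lower bounds.

Related effects are known in continuous models. Cressman, Hofbauer, and Riedel [CHR06] study normal distributions under the deterministic replicator equation with quadratic fitness, and our idealized dynamics is of this kind. The risk that the variance of a Gaussian search distribution collapses before its mean arrives is discussed, for instance, in [OAAH17, KA26]. Anikin et al. [AGZG26] obtain diagonal-dominance thresholds for a deterministic box-shrinking method. These works do not give runtime bounds for the $r$-cGA, whose model is not Gaussian by design and is subject to genetic drift.

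**Limitations.** Like [KW26], we use no frequency borders. We leave $\rho=1/2$ open and do not optimize logarithmic factors. The exponential lower bound concerns a subclass that includes (1), not every function with $\rho>1/2$. G-OneMax itself is linear and is not in our class.

**Outline.** Section 2 fixes the setting. Section 3 states the results and explains the idea, Section 4 presents the lemmas, and Section 5 concludes. The appendix contains all proofs.

## 2 Preliminaries

We write $[a..b]=[a,b]\cap\mathbb Z$. We always assume that $n$ is sufficiently large in terms of all constants.

### 2.1 The $r$-Valued Optimization Setting

Fix constants $\rho\in[0,1)$ and $\Lambda\ge1$, and let $r\ge3$. The class $\mathcal Q(\rho,\Lambda)$ consists of the functions

$$f\colon[0..r-1]^n\to\mathbb R,\qquad f(x)=-(x-z)^{\mathsf T}A(x-z),$$

where $z\in[0..r-1]^n$ and $A$ is a real symmetric matrix with

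$$a_i:=A_{ii}\in[1,\Lambda]\quad\text{and}\quad\sum_{k\ne i}|A_{ik}|\le\rho a_i\qquad\text{for all } i.$$

The unique maximum of $f$ is $z$. We call $f$ a *$\rho$-agreement function* if $z=(r-1,\dots,r-1)$, all $a_i$ equal $1$, all off-diagonal entries are nonpositive, and they sum to $-\rho$ in each row. After division by $1+\lambda$, function (1) is of this type with $\rho=\lambda/(1+\lambda)$.

If $\|x-z\|_\infty\ge1/(1-\rho)$, then moving a farthest position one step toward $z$ improves $f$ by at least $1$. Hence randomized local search with $\pm1$ steps gets within distance $1/(1-\rho)$ of $z$ in expected time $O(n^2r^2)$.

### 2.2 The $r$-Valued Compact Genetic Algorithm

The $r$-cGA keeps frequencies $p_{i,j}$, initially $1/r$. Its parameter is the hypothetical population size $K$. In each iteration, it does the following.

1. It samples $x$ and $y$ independently. In both, position $i$ takes value $j$ with probability $p_{i,j}$, independently of the other positions.
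2. It declares the sample of larger fitness the winner, breaking ties uniformly at random.
3. At each position, it adds $1/K$ to the frequency of the winner's value and subtracts $1/K$ from that of the loser's value.

As in [KW26], $K$ is always *well-behaved*, that is, a multiple of $r$. Frequencies are then multiples of $1/K$, and a frequency that reaches $0$ stays there.

### 2.3 Mathematical Tools

We use four standard inequalities.

- **Bounded differences [McD98].** Suppose that a function of $n$ independent variables changes by at most $b$ when one variable changes. Then it deviates from its mean by at least $y$ with probability at most $2\exp(-2y^2/(nb^2))$.
- **Freedman [Fre75].** Suppose that a martingale has increments bounded by $b$, and that its conditional variances up to time $T$ sum to at most $v$. Then it deviates from its initial value by at least $y$ at some time $t\le T$ with probability at most $2\exp(-y^2/(2v+2by/3))$.
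- **Maximal inequality.** A nonnegative martingale started at $1$ ever exceeds $y$ with probability at most $1/y$.
- **Esseen [Fel71, XVI.3].** Let $S$ have characteristic function $\chi$, let $\Phi$ be the standard normal distribution function, and let $V,\Xi>0$. Then
$$\sup_v\big|\Pr[S\le v]-\Phi(v/\sqrt V)\big|=O\Big(\int_0^\Xi\frac{|\chi(\xi)-e^{-V\xi^2/2}|}{\xi}\,d\xi+\frac1{\Xi\sqrt V}\Big).$$

We also need a weak form of a theorem of Alon and Yuster [AY95]. Its proof uses the same partition idea as the convolution lemma of [KW26].

**Lemma 1.** *Let $U,U'$ be independent and identically distributed real random variables, let $y>0$, and let $N\in\mathbb N$. Then $\Pr[|U-U'|\le Ny]\le(2N+1)\Pr[|U-U'|<y]$.*

## 3 Main Results and Proof Overview

Below the threshold, interactions cost at most polylogarithmic factors.

**Theorem 1.** *Let $\rho<1/2$. There is a constant $C$ such that the following holds. Let $r\ge3$, $f\in\mathcal Q(\rho,\Lambda)$, and $r\sqrt n\ln^Cn\le K=\mathrm{poly}(n)$. Then, with probability $1-O(1/n)$, the $r$-cGA samples the optimum within $O(K\sqrt n\log^4n)$ iterations.*

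For the smallest admissible $K$, this is $nr\,\mathrm{polylog}(n)$. No population size does much better on any instance.

**Theorem 2.** *Let $\rho<1$. There is a constant $C$ such that the following holds for $\ln^Cn\le r=\mathrm{poly}(n)$, every $f\in\mathcal Q(\rho,\Lambda)$, and every $K$. With probability $1-O(1/\log n)$, the $r$-cGA does not sample the optimum in its first $nr/\ln^Cn$ iterations.*

Above the threshold, even a coarse approximation is expensive.

**Theorem 3.** *Let $1/2<\rho<1$ and $\gamma=(2\rho-1)/(1-\rho)$. There are constants $c,C>0$ such that the following holds whenever $r=\mathrm{poly}(n)$ and $\ln^Cn\le1/\varepsilon\le\min\{n,r\}^c$.*

*(a) Consider any $\rho$-agreement function and any $K$. With probability $1-O(1/\log n)$, every sample $x$ of the first $\exp(c\varepsilon^{-\gamma})$ iterations satisfies $|x_i-z_i|>\varepsilon r$ in more than $n/2$ positions.*

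*(b) There is a $K$ such that, for every $f\in\mathcal Q(\rho,\Lambda)$, with probability $1-O(1/n)$, the $r$-cGA samples an $x$ with $\|x-z\|_\infty\le\varepsilon r$ within $\exp(C\varepsilon^{-\gamma})$ iterations.*

In particular, if $\rho>1/2$ and $\ln^{C/c}n\le r=\mathrm{poly}(n)$, optimizing a $\rho$-agreement function takes $\exp(\min\{n,r\}^{\Omega(1)})$ iterations for every $K$.

**High-level proof idea.** From now on, we shift the values so that the optimum is $0$. Position $i$ then takes values in an interval $J_i\ni0$ of $r$ integers, and we minimize $F(x)=x^{\mathsf T}Ax$. With

$$h_i(x)=\frac1{a_i}\sum_{k\ne i}A_{ik}x_k,$$

the part of $F$ that depends on $x_i$ is $a_i(x_i^2+2x_ih_i(x))$.

Suppose that each frequency grew at a rate proportional to the expected advantage of its value. On a suitable time scale $\tau$, row $i$ would then be a normal distribution of width about $\tau^{-1/2}$. Its center would be the time average of $-h_i(m)$, where $m$ is the mean of a sample. On an agreement function, the common center $\zeta$ would satisfy $(\tau\zeta)'\approx\rho\zeta$ and thus decay like $\tau^{\rho-1}$.

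The optimum is therefore about $(\tau r^2)^{\rho-1/2}$ standard deviations away from the center. For $\rho<1/2$, it stays in the bulk. For $\rho>1/2$, it slides into the tail and is lost when its distance reaches order $\sqrt{\ln K}$ standard deviations. The rest of the paper makes this picture rigorous.

**More detailed proof idea.** Let $x,y$ be two samples from the current frequencies, and let $x^{i\leftarrow j}$ be $x$ with position $i$ set to $j$. The *advantage* of value $j$ is

$$u_i(j)=\mathrm E\big[\operatorname{sgn}(F(y)-F(x^{i\leftarrow j}))\big].$$

The expected change of $p_{i,j}$ is $2p_{i,j}u_i(j)/K$, and $\sum_jp_{i,j}u_i(j)=0$. Since $A$ is symmetric,

$$D:=F(x)-F(y)=\sum_kZ_k,\qquad Z_k=a_k(x_k-y_k)\big(x_k+y_k+h_k(x+y)\big). \tag{2}$$

Exchanging $x_k$ and $y_k$ negates $Z_k$ and leaves all other summands unchanged. Given the unordered pairs $\{x_k,y_k\}$, the summands thus have fixed absolute values and independent uniform signs. We put

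$$\bar V=\mathrm E[D^2]=\sum_k\mathrm E[Z_k^2],\qquad\kappa=\sqrt{2/(\pi\bar V)},$$

with $\kappa=0$ if $\bar V=0$.

Starting from $\tau_0=b_{i,0}=0$, we define along the run

$$\Delta\tau_t=2\kappa_t/K,\qquad\tau_{t+1}=\tau_t+\Delta\tau_t,\qquad b_{i,t+1}=b_{i,t}-h_i(m_t)\,\Delta\tau_t.$$

The *profile* $\varphi_{i,t}$ is the distribution on $J_i$ with

$$\varphi_{i,t}(j)\propto\exp\big(a_i(-\tau_tj^2+2b_{i,t}j)\big).$$

Its *center* is $\zeta_{i,t}=b_{i,t}/\tau_t$, with $\zeta_{i,0}=0$. Its *width* is $w_t=w(\tau_t)$, where $w(\tau)=\max\{1,\min\{r,\tau^{-1/2}\}\}$. We set

$$L=\ln(nK),\qquad M_t=Lw_t.$$

To separate selection from genetic drift, consider a nonempty set $B\subseteq J_i$ with mass $p_B$. Let $u_B$ be the $p_i$-weighted average of $u_i$ over $B$, or $u_i(\min B)$ if $p_B=0$. Define

$$q_B(0)=|B|/r,\qquad q_B(t+1)=q_B(t)\,\big(1+2u_B(t)/K\big).$$

The last factor lies in $[1/3,5/3]$ and is known at time $t$. By construction, $p_B(t)/q_B(t)$ is a nonnegative martingale started at $1$. We will show that $p\approx q\approx\varphi$.

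## 4 The Building Blocks of the Proofs

In the lemmas and proofs, asymptotic notation hides only constants that depend on $\rho$ and $\Lambda$. We drop the indices $i$ and $t$ when they are clear.

### 4.1 Strength of the Fitness Signal

Suppose that all rows are supported in $[-M,M]$, where $M\ge1$, and put $\Gamma=8\Lambda M^2$. Then $|Z_k|\le\Gamma$, and changing one position within $[-M,M]$ changes $F$ by at most $\Gamma$.

The first lemma shows that the advantage of a value is almost linear in its expected fitness.

**Lemma 2.** *Let $1\le\Xi\Gamma\le n^{1/10}$ and $\mu\ge n^{-1/20}$. Assume that, for all $k$, all $|H|\le2M$, and all $\xi\in[1/\Gamma,\Xi]$,*

$$\mathrm E\big[\sin^2\big(\xi a_k(x_k-y_k)(x_k+y_k+H)\big)\big]\ge\mu. \tag{3}$$

*Put $\mathrm{err}=1/\Xi+\Gamma n^{-1/5}$. Then $\mu n\Gamma^2\le\bar V\le n\Gamma^2$, and the following holds for each $i$.*

*(a) Set $x_i$ and $y_i$ to fixed values in $[-M,M]$. Let $\mathcal P$ be the family of unordered pairs $\{x_k,y_k\}$ with $k\ne i$, and let $S=\sum_{k\ne i}Z_k$. With probability at least $1-n^{-2}$,*

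$$\mathrm E[\operatorname{sgn}(v+S)\mid\mathcal P]=\kappa\,(v+O(\mathrm{err}))\qquad\text{for all }|v|\le3\Gamma.$$

*(b) There is a number $e_i$ such that, for all $|j|\le M$,*

$$u_i(j)=-\kappa\big(a_i(j^2+2jh_i(m))-e_i+O(\mathrm{err})\big)=O(\kappa\Gamma).$$

Condition (3) holds if each row is spread over some interval.

**Lemma 3.** *Let $C_0=600\Lambda$, and let $\sigma\ge1$ and $\ell\ge3$ be integers with $(\sigma-1)M\le\ell^2/C_0$. Suppose that $[-M,M]$ contains $\ell$ consecutive values among which every run of $\sigma$ consecutive values has mass at least $\lambda$ in row $k$. Then (3) holds for this $k$ with*

$$\Xi=\frac1{C_0((\sigma-1)M+1)},\qquad\mu=\Omega\big(\lambda^2(\ell/M)^4\big).$$

### 4.2 Bounds on Genetic Drift

Fix an integer $s\in[1..r]$, and partition each $J_i$ into intervals of between $s$ and $2s-1$ values, called *blocks*. Like the genetic-drift bounds of [BDK24, KW26], the next lemma uses that small frequencies have small variance.

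**Lemma 4.** *Let $T\le K\sqrt nL^4$ and $\delta\in(0,1)$. There is a $\nu=O(L(T+K)/K^2)$ such that the following event $\mathcal G$ has probability $1-O(n^{-2})$. For all blocks $B$ and all $t\le T$,*

$$|p_B(t)-q_B(t)|\le\delta q_B(t)+\frac\nu\delta\cdot\frac{q_B(t)}{\min_{t'\le t}q_B(t')},$$

*and $q_B(t)<e^{-4L}$ implies $p_B(t)=0$.*

Conversely, a set dies out if $q_B$ is small for long enough.

**Lemma 5.** *Let $\emptyset\ne B\subseteq J_i$ and $S\ge1$. The probability that there is a time $t$ with*

$$p_B(t)>0\quad\text{and}\quad\sum_{t'<t}\frac{\mathbb 1\{p_B(t')\le1/2\}}{K^2q_B(t')}\ge S$$

*is $O(S^{-1/2})$.*

### 4.3 Tracking the Frequency Matrix

Fix constants $k_0\ge2$ and $d$, put $\delta=L^{-d}$, and let $R\ge1$. A block is *active* at time $t$ if it lies in $[-M_t,M_t]$.

**Definition 1.** A time $t$ is *regular* if the following holds for all $i$.

- (R1) $\tau_t\le k_0\ln L$ and $8(s-1)\le\delta w_t/L^2$.
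- (R2) $|\zeta_{i,t}|\le M_t/4$.
- (R3) $J_i$ contains $\max\{3,\lceil w_t/L\rceil\}$ consecutive values $j$ with $\varphi_{i,t}(j)\ge L^{-k_0}/w_t$.
- (R4) $\varphi_{i,t}(j)\le R\,(r/w_t)\,\varphi_{i,t'}(j)$ for all $j\in J_i$ and $t'\le t$.

These conditions concern only the profile, which is determined by the frequencies at earlier times. They can therefore be verified inductively with the following theorem.

**Theorem 4.** *Let $d$ be sufficiently large in terms of $k_0$, and let $c_0>0$ be sufficiently small in terms of $d$. Assume that $L\le n^{c_0}$, $T\le K\sqrt nL^4$, and*

$$R\cdot\frac rs\cdot\frac{T+K}{K^2}\le\delta^3. \tag{4}$$

*On $\mathcal G$, if $t\le T$ and the times $0,\dots,t$ are regular, then the following holds at time $t$.*

*(a) Every inactive block has $p_B=0$.*

*(b) Every active block has $q_B=\varphi_i(B)\exp(O(\tau+\delta))$.*

*(c) Every active block has $|p_B-q_B|\le\delta q_B+\delta s/M$.*

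*(d) Lemma 2 applies with $\mathrm{err}=O(1+\delta w^2/L)$, and $\Omega(1)\le\kappa\sqrt nM^2\le L^{O(d)}$.*

*(e) $M^2\Delta\tau\le n^{-1/3}$ and $t+1=O(K\sqrt nL^3)$.*

Unless stated otherwise, we take $T=\lfloor K\sqrt nL^4\rfloor$. By (e), this horizon is not reached while the times are regular.

The threshold $1/2$ enters in part (c) of the next lemma.

**Lemma 6.** *(a) At any time, if $j\in J_i$ and $|j|\ge|\zeta_i|+2w$, then*

$$\varphi_i(j)\le\frac2w\exp\Big(-\frac38(1+\tau)\frac{(|j|-|\zeta_i|)^2}{w^2}\Big).$$

*(b) At any time, (R2) and $w\ge3L$ imply (R3).*

*(c) In the situation of Theorem 4, at time $t+1$ we have $|\zeta_i|\le Gw$, and (R4) holds with $\exp(O(G^2(1+\tau)))$ in place of $R$. Here $G=\Theta(1)$ if $\rho<1/2$, and $G=\Theta((r/w)^{2\rho-1})$ if $\rho>1/2$ and $\tau\le1$.*

For small population sizes, we only need to follow the beginning of the run.

**Lemma 7.** *There is a constant $d'$ such that the following holds if $L^{d'}\le\min\{n,r\}$. Let $T_0=\lfloor\min\{K^2,K\sqrt n\}/L^{d'}\rfloor$. With probability $1-O(n^{-2})$, for all $t\le T_0$ and all positions, every nonempty set $B$ has $q_B\le2|B|/r$, and every interval of at most $r/100$ values has mass at most $1/10$.*

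### 4.4 The Two Sides of the Threshold

When the width becomes constant, the error in Lemma 2 is as large as the signal. Below the threshold, we then use that a value $j$ can only beat $0$ with the help of values of larger absolute value.

**Lemma 8.** *Let $\rho<1/2$, $\eta=1/2-\rho$, and $j\in J_i\setminus\{0\}$. For $l\in\{0,j\}$, put*

$$D_l=F(x^{i\leftarrow l})-F(y),\qquad P_l=\Pr\big[|F(x^{i\leftarrow l})-F(y^{i\leftarrow l})|<\eta\big].$$

*Furthermore, let*

$$Y=\sum_{k\ne i}\frac{|A_{ik}|}{a_i}\big(|x_k|\mathbb 1\{|x_k|>|j|\}+|y_k|\mathbb 1\{|y_k|>|j|\}\big).$$

*Then*

$$u_i(0)-u_i(j)\ge\frac{p_{i,0}P_0+p_{i,j}P_j}4-3\max_{l\in\{0,j\}}\Pr\big[Y>\eta/2,\ |D_l|\le1+2\Lambda|j|Y\big].$$

Above the threshold, the center follows a differential equation. Let $\mathfrak m(\theta,v)$ be the mean of the density on $[0,1]$ that is proportional to $\exp(-\theta x^2+2vx)$.

**Lemma 9.** *Let $1/2<\rho<1$, and let $v$ solve $v'(\theta)=\rho\,\mathfrak m(\theta,v(\theta))$ with $v(0)=0$. There is a constant $\omega>0$ such that $v'(\theta)=\rho\omega\theta^{\rho-1}+O(\theta^{-1/2})$ for all $\theta>0$.*

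### 4.5 Combining Everything

For Theorem 1, we track single values until $\tau=\Theta(\ln L)$. Lemma 8 shows that almost all mass is then on the optimal values, and multiplicative drift finishes the run. Theorem 3(b) uses the same tracking with a much larger $K$. Theorem 2 follows from Lemmas 5 and 7.

Theorem 3(a) has three cases. For huge $K$, the frequencies move too slowly. For small $K$, genetic drift removes the values near the optimum at the start. In between, we track blocks until selection has removed these values. The main difficulty is that the tracking must remain valid while part of the distribution dies out. It does, because the bulk never recovers from frequencies as small as those near the optimum.

## 5 Conclusion

On diagonally dominant quadratic functions, the shrinking-interval mechanism of [KW26] tolerates every constant interaction strength below $1/2$ and, in the worst case, none above. Beyond the threshold, a larger population buys very little: in the range of Theorem 3, the attainable precision improves only with a power of the logarithm of the runtime.

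Natural next questions are the critical case $\rho=1/2$, and whether frequency borders, which reintroduce lost values, remove the exponential lower bound.

## A Appendix

The proofs appear in the order of the lemmas, followed by those of the main results.

### A.1 Mathematical Tools

**Proof of Lemma 1.** Let $g_k=\Pr[ky\le U<(k+1)y]$. The left-hand side is at most $\sum_{|k-l|\le N}g_kg_l\le(2N+1)\sum_kg_k^2$. Moreover, $\sum_kg_k^2\le\Pr[|U-U'|<y]$. ∎

### A.2 Strength of the Fitness Signal

**Proof of Lemma 2.** The quantity $h_k(x+y)$ is independent of $(x_k,y_k)$ and bounded by $2M$. So (3) gives $\mathrm E[\sin^2(\xi Z_k)]\ge\mu$, and for $k\neq i$ this remains true when $x_i,y_i$ are fixed. Taking $\xi=1/\Gamma$ yields the lower bound on $\bar V$. The upper bound follows from $|Z_k|\le\Gamma$. In particular, $\kappa\cdot\mathrm{err}=\Omega(n^{-7/10})$.

(a) Given $\mathcal P$, the sum $S$ has variance $V=\sum_{k\ne i}Z_k^2$ and characteristic function $\chi(\xi)=\prod_{k\ne i}\cos(\xi Z_k)$.

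Changing one pair $(x_l,y_l)$ changes the $Z_k$ with $k\ne l$ by at most $\sum_{k\ne l}8M^2|A_{kl}|\le\Gamma$ in total. It thus changes $V$ by at most $3\Gamma^2$. Likewise, $|\mathrm E[V]-\bar V|\le4\Gamma^2$. By bounded differences, except with probability $e^{-\Omega(\sqrt n)}$,

$$V=\bar V+O(\Gamma^2n^{3/4})=\bar V\,(1+O(n^{-1/5})).$$

For $\xi\in[1/\Gamma,\Xi]$, the sum $W=\sum_{k\ne i}\sin^2(\xi Z_k)$ has mean at least $\mu(n-1)$. One pair changes it by at most $1+\xi\Gamma\le2n^{1/10}$. Since $|\chi(\xi)|\le e^{-W/2}$, bounded differences give $\mathrm E|\chi(\xi)|\le\exp(-\Omega(n^{7/10}))$. By Markov's inequality, $\int_{1/\Gamma}^\Xi|\chi(\xi)|\,d\xi/\xi\le1/n$, except with probability $o(n^{-2})$.

Fix a $\mathcal P$ for which both estimates hold. For $|y|\le1$, we have $-y^2/2-y^4\le\ln\cos y\le-y^2/2$. Hence, for $\xi\le1/\Gamma$,

$$|\chi(\xi)-e^{-V\xi^2/2}|\le\xi^4\Gamma^2Ve^{-V\xi^2/2}.$$

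This range contributes at most $2\Gamma^2/V$ to Esseen's integral. Also, $\int_{1/\Gamma}^\infty e^{-V\xi^2/2}\,d\xi/\xi\le\Gamma^2/V$. So the distribution function of $S$ differs from the normal one by

$$O\big(\Gamma^2/V+1/n+1/(\Xi\sqrt V)\big)=O(\kappa\cdot\mathrm{err}).$$

Finally, for $|v|\le3\Gamma$,

$$2\Phi(v/\sqrt V)-1=v\sqrt{2/(\pi V)}+O(|v|^3V^{-3/2})=\kappa\,(v+O(\mathrm{err})).$$

(b) Apply (a) with $x_i=j$ and $v=Z_i$, which is determined by $\mathcal P$ and $y_i$. Then average, using

$$\mathrm E[Z_i\mid x_i=j]=a_i(j^2+2jh_i(m))-a_i\big(\mathrm E[y_i^2]+2m_ih_i(m)\big).$$

The exceptional families contribute $O(n^{-2})$. The bound $O(\kappa\Gamma)$ follows from $|Z_i|\le\Gamma$ and $\mathrm{err}\le2\Gamma$. ∎

**Proof of Lemma 3.** Let $\psi(j)=\xi a_k(j^2+Hj)$, so that the argument of the sine is $\psi(x_k)-\psi(y_k)$. Put

$$g=\min\{\lfloor\ell/3\rfloor,\lfloor(2\xi a_k)^{-1/2}\rfloor\}\ge1,\qquad\vartheta=2\xi a_kg^2\le1.$$

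Then $g^2\ge\min\{\ell^2/36,\,1/(8\Lambda\xi)\}\ge16(\sigma-1)M$. Since $\xi\ge1/\Gamma$ and $\ell\le3M$, we also have $\vartheta=\Omega(\ell^2/M^2)$.

Let $j$ be the first of the $\ell$ values. As $\sigma\le\ell/3$, the runs of length $\sigma$ that start at $j$, $j+g$, and $j+2g$ lie among these values. We have $\psi(j+2g)-2\psi(j+g)+\psi(j)=\vartheta$. Hence one of the two first differences has distance at least $\vartheta/2$ from $\pi\mathbb Z$.

Within a run, $\psi$ varies by at most $4\xi a_k(\sigma-1)M\le\vartheta/8$. With probability at least $\lambda^2$, the values $x_k$ and $y_k$ fall into the two runs in question, and then the squared sine is at least $\sin^2(\vartheta/4)$. ∎

### A.3 Bounds on Genetic Drift

**Proof of Lemma 4.** Let $X_t=p_B(t)/q_B(t)$. Its next increment is bounded by $2/(Kq_B(t+1))$ and has conditional variance at most $6X_t/(K^2q_B(t+1))$.

For a power of two $\lambda\le1$, put $y=\delta+\nu/(2\delta\lambda)$. Stop $X$ at the first $t$ with $q_B(t+1)<\lambda$ or $|X_t-1|\ge y$. Since $\min\{y,y^2\}\ge\nu/(2\lambda)$, Freedman's inequality bounds the probability that the stopped process deviates by $y$ up to time $T$ by

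$$2\exp\big(-\Omega(\nu K^2/(T+K))\big).$$

This is at most $e^{-6L}$ for a suitable constant in $\nu$. As $q_B\ge3^{-T}/r$, there are at most $e^{4L}$ relevant pairs $(B,\lambda)$ over all positions. Take a union bound, and use at time $t$ the level with $\lambda\le\min_{t'\le t}q_B(t')<2\lambda$. This proves the first claim.

By the maximal inequality, with probability $1-O(n^{-2})$, no block ever has $X_t>e^{3L}$. Then $q_B<e^{-4L}$ implies $p_B<1/K$, and so $p_B=0$. ∎

**Proof of Lemma 5.** Let $X_t=p_B(t)/q_B(t)$, and suppose that $p=p_B(t)\in(0,1/2]$. The mass changes by $\pm1/K$ with total probability $2p(1-p)\le1/2$. Its conditional variance is therefore at least $p/(2K^2)$, and that of $X_{t+1}$ is at least $X_t/(8K^2q_B(t))$. Also, $X_{t+1}\le6X_t$, because $p\ge1/K$. Taylor's formula gives the conditional bound

$$\mathrm E\big[\sqrt{X_{t+1}}\big]\le\sqrt{X_t}-\Omega\Big(\frac1{K^2q_B(t)\sqrt{X_t}}\Big).$$

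In all other steps, $\sqrt X$ does not increase in expectation.

Stop when $X$ hits $0$ or exceeds $S$. The latter has probability at most $1/S$. The sum in the statement, taken up to this stopping time, has expectation $O(\sqrt S)$. Markov's inequality finishes the proof. ∎

### A.4 Tracking the Frequency Matrix

We first record a consequence of (R2). If $j\in J_i$ and $|j|\ge0.9M$, then $w<r$ and thus $\tau w^2\ge1$. Hence $-\tau j^2+2b_ij\le-\frac49\tau j^2\le-L^2/3$. Comparing with the value $0$ gives

$$\varphi_i(j)\le e^{-L^2/3}. \tag{5}$$

Under (R1), this applies to all values in inactive blocks.

**Proof of Theorem 4.** We use induction on $t$. For $t=0$, claims (a)–(c) are trivial.

*Claims (a)–(c) at time $t$ imply (d) at time $t$.* Let $\sigma=\lceil\delta w/L^2\rceil$, and consider the $\ell\ge w/L$ values of (R3). By (5), they lie in active blocks. Any run of $\sigma$ of them contains complete blocks that cover at least $\sigma-4(s-1)\ge\sigma/2$ values. By (b), (c), and (R1), each such block has $p_B\ge|B|L^{-O(k_0)}/w$ if $d$ is large. So the run has mass at least $\delta^2$.

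Moreover, $(\sigma-1)M\le\delta w^2/L\le\ell^2/C_0$. Lemma 3 yields (3) with $\mu=L^{-O(d)}$ and $1/\Xi=O(1+\delta w^2/L)$.

If $\sigma=1$, then $w\le L^2/\delta$. Otherwise, $\sigma-1\ge\delta w/(2L^2)$. In both cases, $1\le\Xi\Gamma\le L^{O(d)}$. For small $c_0$, Lemma 2 applies and $\Gamma n^{-1/5}\le\delta w^2/L$. This proves (d).

*Claim (d) up to time $t$ implies (e).* The bound on $\Delta\tau$ is immediate. It shows that $w$ changes by a factor $1-o(1)$ per step. Therefore,

$$\sum_{t'\le t}w_{t'}^2\Delta\tau_{t'}\le2\int_0^{\tau_{t+1}}w(\tau)^2\,d\tau\le2(1+2\ln r+\tau_{t+1})=O(L). \tag{6}$$

Each summand is $\Omega(1/(K\sqrt nL^2))$, which bounds $t+1$.

*All claims before time $t$ imply (a)–(c) at time $t$.* Fix a position. Let $\mathcal B$ be the set of its blocks that are active at time $t-1$, and hence at all earlier times. Let $B\in\mathcal B$ and $t'<t$. By (R1), the expression $a_i(j^2+2jh_i(m_{t'}))$ varies by $O(\delta w_{t'}^2/L)$ over $B$. So Lemma 2(b) gives, for every $j\in B$,

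$$\ln\frac{q_B(t'+1)}{q_B(t')}=-\Delta\tau_{t'}\Big(a_i(j^2+2jh_i(m_{t'}))-e_{i,t'}+O(1+\delta w_{t'}^2/L)\Big).$$

Here the second-order term of the logarithm is $O(\kappa^2\Gamma^2/K^2)=O(\Delta\tau\cdot\mathrm{err})$. Sum over $t'$ using (6), exponentiate, and average over $j\in B$. This gives

$$q_B(t)=g\,\varphi_{i,t}(B)\exp(O(\tau_t+\delta)), \tag{7}$$

where $g$ does not depend on $B\in\mathcal B$.

By (b) at earlier times and (R4) at time $t-1$, we have $q_B(t)/q_B(t')\le R\,(r/w_{t-1})L^{O(k_0)}$ for all $t'\le t$. Lemma 4 and (4) now give, for large $d$,

$$|p_B(t)-q_B(t)|\le\delta q_B(t)+\delta s/M_{t-1}.$$

This proves (c).

There are at most $3M_{t-1}/s$ blocks in $\mathcal B$, and they carry all the mass. So $\sum_{B\in\mathcal B}q_B(t)=1+O(\delta)$. By (5), also $\sum_{B\in\mathcal B}\varphi_{i,t}(B)=1-O(\delta)$. Hence $g=\exp(O(\tau_t+\delta))$ in (7), which proves (b).

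Finally, a block that becomes inactive at time $t$ has $q_B(t)\le re^{-L^2/3}L^{O(k_0)}<e^{-4L}$. It therefore has mass $0$, which proves (a). ∎

**Proof of Lemma 6.** (a) Such a $j$ exists only if $w<r$, and then $\tau w^2\ge(1+\tau)/2$. Let $\hat\zeta$ be the point of the convex hull of $J_i$ that is closest to $\zeta_i$. Since $0\in J_i$, we have $|j-\hat\zeta|\ge|j|-|\zeta_i|\ge2w$. At least $w/2$ values $j'\in J_i$ lie within distance $w$ of $\hat\zeta$. Each of them satisfies

$$(j-\zeta_i)^2-(j'-\zeta_i)^2\ge(j-\hat\zeta)^2-w^2\ge\tfrac34(j-\hat\zeta)^2.$$

Comparing $\varphi_i(j)$ with these $\varphi_i(j')$, which sum to at most $1$, gives the claim.

(b) By (5), a mode of $\varphi_i$ has probability at least $1/(4M)$. Its absolute value is at most $M/4+1$. On an interval of $\lceil w/L\rceil$ values that contains it, the exponent varies by $O(\tau Mw/L)=O(\tau w^2)=O(1)$. All these values have probability $\Omega(1/M)\ge L^{-2}/w$.

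(c) *Bounding the means.* At all times up to $t$, we claim that

$$|m_i|\le|\zeta_i|+O(w). \tag{8}$$

Let $\psi(j)=\max\{0,|j|-|\zeta_i|-C'w\}$ for a large constant $C'$. By Theorem 4(a)–(c) and (R1),

$$\sum_jp_{i,j}\psi(j)\le O(w)+e^{O(1+\tau)}\sum_j\varphi_i(j)\psi(j).$$

By part (a), the last term is $O(w)$ if $C'$ is large. This proves (8).

*Bounding the centers.* Interpolate the $b_i$ linearly as functions of $\tau\in[0,\tau_{t+1}]$, and let $\hat b=\max_i|b_i|$. Always $\hat b\le r\tau$, which settles the range $\tau\le r^{-2}$.

For $\tau\ge r^{-2}$, we have $1/\tau\le w^2$. By Theorem 4(e), the ratio $b_i/\tau$ then differs from its value at the start of the step by at most $2M\Delta\tau/\tau\le w$. Since $|h_i(m)|\le\rho\max_k|m_k|$, inequality (8) gives $\hat b'\le\rho\hat b/\tau+O(w)$ almost everywhere. Integrating,

$$\hat b(\tau)\le\tau^\rho\Big(r^{2\rho-1}+O\Big(\int_{r^{-2}}^\tau w(y)\,y^{-\rho}\,dy\Big)\Big).$$

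For $\rho<1/2$, this is $O(\tau w)$. For $\rho>1/2$ and $\tau\le1$, it is $O(\tau^\rho r^{2\rho-1})=O(\tau w\,(r/w)^{2\rho-1})$. So $|\zeta_i|\le Gw$.

*Verifying (R4).* Let $(\tau,b,w)$ refer to time $t+1$, and $(\tilde\tau,\tilde b)$ to an earlier time. Between these times, the exponent $-\tau j^2+2bj$ increases by at most $(b-\tilde b)^2/(\tau-\tilde\tau)$.

If $\tilde\tau\ge\tau/2$, then (8) gives $|b-\tilde b|=O(Gw(\tau-\tilde\tau))$. Otherwise, $|b-\tilde b|\le2G\tau w$, because $\tau w(\tau)$ is increasing. In both cases, the increase is $O(G^2\tau w^2)=O(G^2(1+\tau))$.

The earlier normalizing sum is at most $r\exp(O(G^2(1+\tau)))$. The later one is at least $(w/2)\exp(-O(G(1+\tau)))$, by the values with $|j|\le w$. These three bounds give the claim. ∎

**Proof of Lemma 7.** Apply Theorem 4 with $k_0=2$, $s=\lceil\delta r/(8L^2)\rceil$, $R=2$, and $T=T_0$. As $K\ge r$, its assumptions hold if $d'$ is large in terms of $d$.

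Suppose that all times before some $t\le T_0$ are regular and have $w=r$. By (d), $\tau_tr^2\le L^{O(d)-d'}=o(1)$, and $|b_{i,t}|\le r\tau_t$. So $w_t=r$, the profile is uniform up to a factor $1+o(1)$, and $t$ is regular. By induction, all times up to $T_0$ are regular.

Lemma 2(b) gives $|u_i(j)|\le L^{O(d)}/\sqrt n$ for all $j\in J_i$. Hence $q_B\le2|B|/r$ for every set $B$. The claim on intervals follows from Theorem 4(b) and (c). ∎

### A.5 The Two Sides of the Threshold

**Proof of Lemma 8.** We have $u_i(0)-u_i(j)=\mathrm E[\operatorname{sgn}D_j-\operatorname{sgn}D_0]$. Since $|h_i(x)|\le\rho|j|+Y$,

$$D_j-D_0=a_i(j^2+2jh_i(x))\ge2a_i(\eta j^2-|j|Y).$$

This is at least $\eta$ if $Y\le\eta/2$, and it is always at least $-2\Lambda|j|Y$.

Let $\mathcal A_0=\{-\eta<D_0\le0\}$ and $\mathcal A_j=\{0\le D_j<\eta\}$. For both $l\in\{0,j\}$, it follows that

$$\operatorname{sgn}D_j-\operatorname{sgn}D_0\ge\mathbb 1\{\mathcal A_l\}-3\cdot\mathbb 1\{Y>\eta/2,\ |D_l|\le1+2\Lambda|j|Y\}.$$

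Given $y_i=l$, the variable $D_l$ is symmetric. So $\Pr[\mathcal A_l]\ge p_{i,l}P_l/2$. Take expectations and average over $l$. ∎

**Proof of Lemma 9.** We have $v/\theta\in[0,1]$, so the density is a truncated normal density whose center $v/\theta$ lies in the interval. Hence $\mathfrak m=v/\theta+O(\theta^{-1/2})$, and

$$(v\theta^{-\rho})'=\rho\theta^{-\rho}(\mathfrak m-v/\theta)=O(\theta^{-\rho-1/2}).$$

As $\rho>1/2$, this is integrable at infinity. So $v\theta^{-\rho}$ has a limit $\omega$, and $v=\omega\theta^\rho+O(\theta^{1/2})$. Substituting this into the differential equation gives the formula for $v'$.

If $v/\theta\le1/2$, symmetry about the center gives $\mathfrak m\ge v/\theta$, so $v\theta^{-\rho}$ does not decrease. If $v/\theta>1/2$ and $\theta\ge1$, then $v\theta^{-\rho}>1/2$. Thus $\omega\ge\min\{v(1),1/2\}>0$. ∎

### A.6 Combining Everything

**Proof of Theorem 1.** Here $L\le\ln^2n$. Let $t_0$ and $t_1$ be the first times with $\tau\ge1$ and $\tau\ge C_1\ln L$, respectively. We choose the constants $C_1,k_0,d,C$ sufficiently large, in this order. The hidden constants below do not depend on them.

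*Stage 1: tracking up to $t_1$.* Use $s=1$ and $R=L^{k_0}$, so that (4) holds, and assume $\mathcal G$. If all times before some $t\le t_1$ are regular, Lemma 6(c) gives $|\zeta_i|=O(w)$ at time $t$. As $\sum_{j\in J_i}e^{-a_i\tau(j-\zeta_i)^2}=O(w)$, we obtain

$$\varphi_i(j)\ge e^{-O(1+\tau)}/w\qquad\text{for } j\in J_i \text{ with } |j|=O(w). \tag{9}$$

Together with Lemma 6(c), this verifies (R1)–(R4). So all times up to $t_1$ are regular, and $t_1\le T$.

*Stage 2: concentration on the optimum.* Between $t_0$ and $t_1$, we have $w=1$, $M=L$, and $\mathrm{err}=O(1)$. By Lemma 6(a) and Theorem 4, there is a $j_0=O(1)$ such that

$$\sum_{|j|>j_0}|j|\,p_{i,j}\le e^{-\tau}/4+3\delta L. \tag{10}$$

For $|j|\le j_0$, inequality (9) and Theorem 4(b) give $q_{i,j}\ge e^{-O(1+\tau)}$. By Theorem 4(c) and the choice of $d$, it follows that $q_{i,j}/2\le p_{i,j}\le2q_{i,j}$. At time $t_0$, all these quantities are $\Theta(1)$.

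We now evaluate Lemma 8. For $v>0$,

$$\operatorname{sgn}(D+v)-\operatorname{sgn}(D-v)\le2\cdot\mathbb 1\{|D|\le v\}\le\operatorname{sgn}(D+v+1)-\operatorname{sgn}(D-v-1).$$

So for fixed $x_i,y_i$ and all $v\le\Gamma$, Lemma 2(a) gives $\Pr[|D|\le v\mid\mathcal P]=\kappa(v+O(1))$, except with probability $n^{-2}$.

Taking a large constant $v$ and using Lemma 1, we get $P_0,P_j=\Omega(\kappa)$. The variable $Y$ is determined by $\mathcal P$, and $1+2\Lambda|j|Y\le\Gamma$. So the subtracted term in Lemma 8 is $O(\kappa|j|\,\mathrm E[Y]+n^{-2})$.

For $1\le|j|\le j_0$, put $\lambda_{i,j}=\ln(q_{i,j}/q_{i,0})$. By the above, its increment in one step satisfies

$$\Delta\lambda_{i,j}\le\Delta\tau\big(-\Omega(p_{i,0}+p_{i,j})+O(\mathrm E[Y])+n^{-1/3}\big). \tag{11}$$

Here we used that second-order terms are $O(\kappa^2\Gamma^2/K^2)=o(n^{-1/3}\Delta\tau)$. The same bound holds for $(\Delta\lambda_{i,j})^2$.

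For $g\in[0..j_0]$, define

$$I(g)=\max_k\sum_{t_0\le t<t_1}\Delta\tau_t\sum_{|l|>g}|l|\,p_{k,l}(t).$$

Then $\sum_t\Delta\tau_t\,\mathrm E[Y]\le2I(|j|)$, and $I(j_0)=O(1)$ by (10).

Consider the potential $\Psi=\ln(1+e^{\lambda_{i,j}})\ge0$, which is $O(1)$ at time $t_0$. Its derivative with respect to $\lambda_{i,j}$ is $q_{i,j}/(q_{i,0}+q_{i,j})$, and its second derivative is at most $1$. So (11) gives

$$\Delta\Psi\le\Delta\tau\big(-\Omega(p_{i,j})+O(\mathrm E[Y])+2n^{-1/3}\big).$$

Summing over time yields $\sum_tp_{i,j}(t)\Delta\tau_t=O(1+I(|j|))$. Hence $I(g-1)=O(1+I(g))$. After $j_0$ such steps, we get $I(0)=O(1)$.

Now (11) shows that $\lambda_{i,j}\le O(1)$ throughout. With (10), this gives $p_{i,0}=\Omega(1)$ throughout. Using (11) once more, we find $\lambda_{i,j}\le O(1)-\Omega(C_1\ln L)$ at time $t_1$. For large $C_1$ and $d$, all positions therefore satisfy $1-p_{i,0}\le L^{-5}$ at time $t_1$.

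*Stage 3: fixation.* Restart the analysis from any state with supports in $[-L,L]$ and $1-p_{i,0}\le L^{-5}$ for all $i$. Stop if some $1-p_{k,0}$ exceeds $L^{-4}$. Let $\Gamma=8\Lambda L^2$ and $P^*=\Pr[|D|\le\Gamma]$. Since $\mathrm E[D^2]\le n\Gamma^2$, Chebyshev's inequality and Lemma 1 give $P^*=\Omega(n^{-1/2})$.

Setting $x_i=y_i=0$ changes $D$ by at most $2\Gamma$. By Lemma 1, $P_0=\Omega(P^*/L^2)$.

Similarly, resampling $x_i$ and $x_k$ turns $D_l$ into a copy of $D$ that is independent of the old $x_k$, and changes it by at most $2\Gamma$. Hence, before the stop,

$$\Pr[x_k\ne0,\ |D_l|\le\Gamma]\le L^{-4}\Pr[|D|\le3\Gamma]\le7L^{-4}P^*.$$

The same holds for $y_k$. Using $\mathbb 1\{Y>\eta/2\}\le2Y/\eta$, the subtracted term in Lemma 8 is thus $O(L^{-3}P^*)$. We conclude that

$$u_i(0)=\sum_jp_{i,j}\big(u_i(0)-u_i(j)\big)=\Omega\Big(\frac{1-p_{i,0}}{L^2\sqrt n}\Big).$$

So $1-p_{i,0}$ shrinks in expectation by a factor $1-\Omega(1/(KL^2\sqrt n))$ per step before the stop. Freedman's inequality, applied to its martingale part, shows that we stop within $T$ steps with probability at most $2n\exp(-\Omega(K/(\sqrt nL^{12})))=O(1/n)$. The probability that we have not stopped and some $1-p_{i,0}$ is still positive after $T$ steps is at most $nKe^{-\Omega(L^2)}=O(1/n)$. Otherwise, the next sample is optimal. The total time is at most $2T+1$. ∎

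For the lower bounds, we use the following observation.

(∗) If a set $B_i$ has mass at most $1/10$ at each position $i$, then a sample hits these sets in at least $n/2$ positions with probability at most $2^n10^{-n/2}\le e^{-n/3}$.

**Proof of Theorem 2.** If $K\ge100nr$, then $p_{i,0}\le1/r+1/100$ for $nr$ iterations, and (∗) applies.

Otherwise, $K=\mathrm{poly}(n)$, and $r\ge L^{d'+3}$ for large $C$. By Lemma 7 and (∗), with probability $1-O(n^{-2})$, the optimum is not sampled up to time $T_0$. If $K\ge r\sqrt n/L^{d'+3}$, then $T_0\ge\lfloor nr/L^{2d'+3}\rfloor$, and we are done.

If $K$ is smaller, the sum in Lemma 5 for $B=\{0\}$ at time $T_0$ is at least

$$\frac{T_0\,r}{2K^2}\ge\frac{\min\{r,\ r\sqrt n/K\}}{4L^{d'}}\ge L^2.$$

So the first position has lost its optimal value by time $T_0$ with probability $1-O(1/L)$. ∎

**Proof of Theorem 3(a).** After reflecting the values, $J_i=[0..r-1]$ for all $i$. Let $B_0=[0..\varepsilon r]$, and call a sample *good* if at least $n/2$ of its values lie in $B_0$. Put $N=K/\sqrt n$. Case 3 below fixes a small constant $c_1$ and large constants $d$ and $d_1$. We choose $c$ and $C$ afterward.

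**Case 1: $\ln K>c_1\varepsilon^{-\gamma}$.** For $\exp(c_1\varepsilon^{-\gamma})/100=e^{o(n)}$ iterations, the mass of $B_0$ is at most $2\varepsilon+1/100$. The claim follows from (∗).

In the other cases, $L\le\ln n+c_1\varepsilon^{-\gamma}$. By choosing $c$ small, we may thus assume that $\min\{n,r\}$ exceeds any fixed power of $L$ that we need. We find a time $t^*\le e^{2L}$ with two properties.

- With probability $1-O(n^{-2})$, the mass of $B_0$ is at most $1/10$ at all positions up to time $t^*$.
- Each position still has mass in $B_0$ at time $t^*$ with probability $O(1/L)$.

These properties suffice. By (∗), a good sample appears up to time $t^*$ with probability $O(n^{-2})$. By Markov's inequality, with probability $1-O(1/L)$, more than half of the positions have lost $B_0$ at time $t^*$. No later sample can then be good.

**Case 2: $\ln K\le c_1\varepsilon^{-\gamma}$ and $N\le L^{d_1}$.** Here $L\le2\ln n$. Take $t^*=T_0$. Lemma 7 gives the first property and $q_{B_0}\le4\varepsilon$. For large $C$, the sum in Lemma 5 is at least

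$$\frac{T_0}{4\varepsilon K^2}\ge\frac{L^{-d_1-d'}}{8\varepsilon}\ge L^2.$$

This gives the second property.

**Case 3: $\ln K\le c_1\varepsilon^{-\gamma}$ and $N>L^{d_1}$.** We rescale by $\theta=\tau r^2$, $v_i=rb_i$, and $\psi_i=v_i/\theta=\zeta_i/r$, and we interpolate $v_i$ linearly in $\theta$. The center $\zeta_i$ is an average of the numbers $-h_i(m)$ and thus lies in $[0,r-1]$. As long as $\tau\le1$, it follows that

$$\frac1r\,e^{-\theta(j/r-\psi_i)^2}\le\varphi_i(j)\le\frac6w\,e^{-\theta(j/r-\psi_i)^2}. \tag{12}$$

With $\omega$ from Lemma 9, put

$$\beta(\theta)=\omega\theta^{\rho-1/2},\qquad\alpha=\max_{y\in[0,1]}y^{\rho-1/2}\sqrt{1-y}\in(0,1).$$

Define $\theta^*$ by $\beta(\theta^*)^2=(\ln N)/\alpha$, and let $t^*$ be the first time with $\theta\ge\theta^*$, capped at $T$. Then $\theta^*\to\infty$, and $2\theta^*\le L^{k_1}$ for $k_1=1+1/(2\rho-1)$.

We apply Theorem 4 with $k_0=2$, a large $d\ge2k_1$, and

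$$s=\lceil\delta rL^{-k_1-3}\rceil,\qquad R=N^{(1+\alpha)/2}.$$

Condition (4) holds if $d_1$ is large in terms of $d$. Assume $\mathcal G$.

*Locating the centers.* Let $1\le t\le t^*$, and suppose that all earlier times are regular. By Theorem 4(e), $\theta_t\le(1+o(1))\theta^*$. So $w\ge rL^{-k_1}$ and $\tau\le\delta$ up to time $t$.

At each earlier time, Theorem 4 gives $\sum_B|p_B-\varphi_k(B)|=O(\delta)$ for every position $k$. Replacing sums by integrals changes the scaled mean by $O((1+\theta)/r)=O(\delta)$. One step changes $\theta$ and $v_k$ by at most $\delta$, and $\mathfrak m$ is $1$-Lipschitz in both arguments. Therefore, almost everywhere on $[0,\theta_t]$,

$$v_i'(\theta)=\sum_{k\ne i}|A_{ik}|\,\mathfrak m(\theta,v_k(\theta))+O(\delta).$$

The derivative $\partial_v\mathfrak m$ is twice the variance of the truncated normal density. Truncation to an interval does not increase the variance of a normal distribution, so

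$$0\le\partial_v\mathfrak m\le\min\{1/2,1/\theta\}\le2/(1+\theta).$$

Let $v$ be the solution from Lemma 9. Grönwall's inequality gives $\max_i|v_i-v|=O(\delta(1+\theta)^2)$. Hence $|v_i'-v'|=O(\delta(1+\theta))=O(\theta^{-1/2})$. By Lemma 9, on $(0,\theta_t]$,

$$\psi_i(\theta)=\omega\theta^{\rho-1}+O(\theta^{-1/2}),\qquad\psi_i'(\theta)=(\rho-1)\omega\theta^{\rho-2}+O(\theta^{-3/2}). \tag{13}$$

*Time $t$ is regular.* Condition (R1) holds by the choice of $s$. By (13), $|\zeta_i|/w=O(1+\beta(\theta))=O(\sqrt L)$. This gives (R2), and Lemma 6(b) gives (R3).

For (R4), let $\theta=\theta_t$, and consider an earlier value $y\theta$ with $0<y<1$. Integrating the second estimate in (13) gives

$$\begin{aligned}\sqrt{y\theta}\,|\psi_i(y\theta)-\psi_i(\theta)|&\le\beta(\theta)y^{\rho-1/2}(1-y^{1-\rho})+O(1-\sqrt y)\\&\le(1-y)\big(\beta(\theta)y^{\rho-1/2}+O(1)\big).\end{aligned}$$

Consequently,

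$$\begin{aligned}\max_{x\in\mathbb R}\big[y\theta(x-\psi_i(y\theta))^2-\theta(x-\psi_i(\theta))^2\big]&=\frac{y\theta\,(\psi_i(y\theta)-\psi_i(\theta))^2}{1-y}\\&\le(\alpha\beta(\theta)+O(1))^2\\&\le(\alpha+o(1))\ln N.\end{aligned}$$

By (12), this proves (R4). The comparison with time $0$ follows from (12) directly. Time $0$ is regular, so by induction all times up to $t^*$ are. By Theorem 4(e), the cap $T$ is not reached.

*The first property.* Fix a constant $\eta\in(0,1/4]$ with $\alpha':=(1-\eta)^4/\alpha>1$. Put

$$\psi^*=\omega(\theta^*)^{\rho-1}=\Theta\big((\ln N)^{-1/\gamma}\big).$$

Since $\ln N\le c_1\varepsilon^{-\gamma}$, a small $c_1$ ensures $\varepsilon\le\eta\psi^*/2$. The union $B^+$ of the blocks that meet $B_0$ then lies in $[0,\eta\psi^*r]$. Its mass is $\varphi_i(B^+)+O(\delta)$.

Let $\bar\theta$ be a large constant. For $\theta\le\bar\theta$, inequality (12) gives $\varphi_i(B^+)=o(1)$, because $\psi^*=o(1)$. For $\theta\ge\bar\theta$, estimate (13) gives $\psi_i-j/r\ge\omega\theta^{\rho-1}/2$ for all $j\in B^+$. With $\beta=\beta(\theta)$, we then have $\varphi_i(B^+)=O(\beta e^{-\beta^2/4})\le1/20$. So $B^+$ has mass at most $1/10$ up to time $t^*$.

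*The second property.* Consider the steps with $\theta\in[(1-\eta)\theta^*,\theta^*)$. By Theorem 4(d), there are at least $K\sqrt nL^{-O(d)}$ of them. In these steps, $\psi_i\ge(1-o(1))\psi^*$. Hence, for $j\in B^+$,

$$\theta(j/r-\psi_i)^2\ge(1-\eta)^4\beta(\theta^*)^2=\alpha'\ln N.$$

By (12) and Theorem 4(b), each block in $B^+$ has $q_B=O(N^{-\alpha'})$ in these steps. Its sum in Lemma 5 is thus at least $N^{\alpha'-1}L^{-O(d)}$.

A position has $L^{O(d)}$ blocks. So it keeps mass in $B_0$ with probability at most $L^{O(d)}N^{-(\alpha'-1)/2}+O(n^{-2})$. This is $O(1/L)$ if $d_1$ is large. ∎

**Proof of Theorem 3(b).** For a small constant $\eta>0$, let

$$w^*=r(\eta\varepsilon)^{1/(2-2\rho)},\qquad G^*=(r/w^*)^{2\rho-1}=(\eta\varepsilon)^{-\gamma/2}.$$

Choose a well-behaved $K$ with $C_2(G^*)^2\le\ln K\le2C_2(G^*)^2$, where $C_2$ is a large constant that does not depend on $\eta$. For $C\ge2/\gamma$, we have $\ln(nr)=o((G^*)^2)$. So such a $K$ exists, and $L=\Theta((G^*)^2)$. For small $c$, we have $L\le n^{c_0}$ and $w^*\ge6L$.

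Apply Theorem 4 with $k_0=2$, $s=1$, and $R=\sqrt K$, for which (4) holds. Let $t^*$ be the first time with $w\le w^*$. On $\mathcal G$, parts (b) and (c) of Lemma 6 show inductively that $|\zeta_i|=O(G^*w)$ and that all times up to $t^*$ are regular. Here $C_2$ is chosen so that $\exp(O((G^*)^2))\le R$.

At time $t^*$, Lemma 6(a) and Theorem 4(b) give $q_{i,j}<e^{-4L}$ for all active values with $|j|\ge|\zeta_i|+5\sqrt L\,w$. These values have frequency $0$, as do the inactive ones. Every sample therefore satisfies

$$\|x\|_\infty=O(G^*w^*)=O(\eta\varepsilon r),$$

which is at most $\varepsilon r$ for small $\eta$. Finally, $t^*\le K\sqrt nL^4\le\exp(C\varepsilon^{-\gamma})$ for large $C$. ∎
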